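# How Separated Must Log-Concave Clusters Be Before They Can Be Counted?

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how much separation is needed to estimate the number of components of an equally weighted mixture of at most $N$ log-concave densities in $\mathbb R^d$, $d\ge2$. Shapes and covariances are unknown, and each pair of components need only be separated along some direction, measured in standard deviations. For exact counting the threshold is $\log N+O(\log\log N)$ in every such dimension. For counting to within a fixed relative error it has order $\sqrt d$ when $d\le\log N$, order $\sqrt{\log N\,\log(ed/\log N)}$ when $\log N<d\le N$, and order $\log N$ when $d>N$. Below these thresholds one distribution can have two admissible descriptions with different numbers of clusters. Above them a single stability criterion, adapted from Koepke and Clarke, succeeds with $O(dN^2\log^4N)$ observations. With high probability it also never overcounts a log-concave mixture, separated or not. The upper bound for approximate counting rests on a sharp maximal inequality, which we derive from the recent Kannan–Lovász–Simonovits theorem. The results are statistical; we do not give an efficient algorithm.

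**Keywords:** clustering; stability; number of clusters; log-concave mixture; identifiability

## 1. STABILITY AND THE NUMBER OF CLUSTERS

The main use of cluster stability is to decide how many clusters a data set has. That decision can fail because the criterion is poor, or because the distribution itself does not determine the answer. To judge a criterion we need to know where the second kind of failure ends.

One approach to stability reclusters perturbed copies of the data [1]. In large samples this mostly detects whether the clustering objective has a unique optimum [2]. Koepke and Clarke [3] instead multiply each point-to-cluster distance by a factor drawn from a prior and ask whether points keep their clusters. They compare the true clustering of a mixture with its competitors in the limit where the components shrink to points. They also raise the possibility that, short of this limit, the number of components is a modeling choice which statistics cannot settle.

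A second approach assumes separation and looks for algorithms. Early results for log-concave components need separation polynomial in the number $K$ of components [4,5]. Brubaker and Vempala [6] studied Gaussian components separated along a single direction. For spherical Gaussians, order $\min(\sqrt{\log K},\sqrt d)$ is the relevant scale [7]. Li and Liu [8] cluster translates of one distribution with a Poincaré inequality at polylogarithmic separation, and note that exponential tails can make order $\log K$ necessary for clustering. Methods for unknown $K$ under moment conditions need separation polynomial in the reciprocal of the smallest weight [9,10].

A third approach studies identifiability. Aragam et al. [11] give sufficient conditions in Hellinger distance. Walther [12] tests one log-concave component against several, and Boedihardjo and Xie [13] study when a mixture of two log-concave measures is again log-concave. We know of no earlier determination of the separation at which the number of log-concave components becomes identifiable.

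Here we find that separation and show that a stability criterion attains it. Consider

$$P=\sum_{k=1}^K w_kP_k, \tag{1}$$

where each $P_k$ has a log-concave density on $\mathbb R^d$. Let $\mu_k$ be its mean and $\sigma_k(u)$ the standard deviation of $\langle u,X\rangle$ under it. The *separation* of the representation (1) is the affine invariant

$$\min_{k\ne l}\ \max_{u\neq0}\ \frac{|\langle u,\mu_k-\mu_l\rangle|}{\sigma_k(u)+\sigma_l(u)},$$

taken to be infinite when $K=1$.

Fix $N\ge3$ and $0\le\varepsilon\le1/2$. Call $\Delta$ *sufficient* if some estimator, using some finite sample size, satisfies

$$(1-\varepsilon)K\le\hat K\le K$$

with probability at least $2/3$ whenever (1) has equal weights, $K\le N$, and separation at least $\Delta$. Let $\Delta^*(N,d,\varepsilon)$ be the infimum of the sufficient $\Delta$, and put

$$\psi(N,d)=\begin{cases}\sqrt d, & d\le\log N,\\[4pt] \sqrt{\log N\cdot\log\dfrac{e\min(d,N)}{\log N}}, & d>\log N.\end{cases}$$

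Our main result, Theorem 5, says that for all $d\ge2$,

$$\Delta^*(N,d,\varepsilon)\asymp\psi(N,d)+\log\min(1/\varepsilon,N),\qquad \Delta^*(N,d,0)=\log N+O(\log\log N). \tag{2}$$

Throughout, $c$, $C$ and the constants implicit in $\asymp$ and $O(\cdot)$ are positive and universal.

There are four things to notice. First, exact and approximate counting are different problems. In a fixed dimension, a constant separation determines 99% of the count however many clusters there are, while the exact count needs $\log N$. Second, between $d\approx\log N$ and $d\approx N$ there is an intermediate regime that interpolates between the Gaussian and exponential scales. Third, the lower bounds are failures of identifiability, so more data cannot remove them. Fourth, one estimator attains all the upper bounds. It needs $N$, but not $\Delta$, $\varepsilon$, or any covariance.

Section 2 gives two examples of ambiguity. Section 3 defines the criterion and shows that it does not overcount. Section 4 shows when it finds the clusters. Section 5 gives the matching lower bounds, and Section 6 discusses limitations. The two longer proofs are in the appendices.

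## 2. GEOMETRIC MOTIVATION

Log-concavity is preserved by linear images and by conditioning on convex sets. We also use three standard facts [14,15] about a real log-concave variable $Y$ with standard deviation $\sigma$:

- (F1) Its density is at most $1/\sigma$.
- (F2) $\Pr(|Y-EY|\ge t\sigma)\le e^{1-t}$.
- (F3) If $Y\ge0$, then $\sigma\le EY$.

Appending independent normal coordinates cannot reduce separation, so each example below also exists in every higher dimension.

### 2.1. One Cluster That Is Also Many

**EXAMPLE 1.** Let $L=\log N-\log\log N$, and let $X_1,\dots,X_N$ be IID with density proportional to $e^{-x}$ on $(0,L)$. Their joint law is log-concave, so it is a single cluster. It is also the equally weighted mixture of the log-concave laws $P_k$ obtained by conditioning on $X_k$ being the largest coordinate.

The density of $X_1$ is at least $e^{-L}=(\log N)/N$ on $(0,L)$, so $\Pr(L-\max_jX_j>s)\le e^{-s\log N}$. Under $P_k$, the variable $X_k$ has the law of this maximum. By (F3), $L-X_k$ has mean and standard deviation at most $1/\log N$. Each other $X_l$ is stochastically smaller than a standard exponential, so its mean and standard deviation are at most 1.

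Using the function $x_k-x_l$, the separation is at least $(L-2)/(1+1/\log N)$. It is therefore at least $\log N-\log\log N-3$.

### 2.2. A Cluster Made from Tails

In low dimension, the tails of many clusters can meet and form one more.

**EXAMPLE 2.** Let $K\ge3$ and $a=1/\log K$. For $k=1,\dots,K-1$, give the convex set

$$S_k=\{(t,y):0<t<L,\ |y-kt|<\min(t,a)/2\}$$

the density proportional to $e^t$. Let $P$ be the equally weighted mixture of these $K-1$ arms. Choose $L>a$ so that $P(t\le a)=1/K$. Since

$$\frac1K=\frac{\int_0^a te^t\,dt}{\int_0^L\min(t,a)e^t\,dt}\ge\frac{a^2/2}{ae^L},$$

we have $L\ge\log K-\log\log K-\log2$.

The parts of the arms with $t\le a$ tile a triangle, on which the density is proportional to $e^t$. Thus $P$ is also an equally weighted mixture of $K$ log-concave laws, namely the triangle and the $K-1$ shortened arms.

On any arm, shortened or not, the density of $s=L-t$ is $e^{-s}$ times a nonincreasing function. So $s$ has mean and standard deviation at most 1. Also, $y-kt$ has mean zero and absolute value at most $a/2$.

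For arms $k<l$, use the function $y-(k+l)t/2$. The two means differ by at least $(l-k)(L-1)$, and the standard deviations sum to at most $(l-k)(1+a)$. For an arm and the triangle, use $t$. The means differ by at least $L-2$, and the standard deviations sum to at most $1+a$.

Both representations therefore have separation at least $(L-2)/(1+a)$, and hence at least $\log K-\log\log K-4$.

## 3. THE STABILITY CRITERION

Koepke and Clarke allow general point-to-cluster dissimilarities. We let each cluster have its own. A *cluster* is a function

$$\delta(x)=\max_{j\le N}|\langle u_j,x-m\rangle|,$$

with center $m\in\mathbb R^d$ and arbitrary vectors $u_j$. Its *region* is $U=\{\delta<1\}$.

We use their shifted exponential prior: $\lambda$ has density $\theta e^{-\theta(\lambda-1)}$ on $[1,\infty)$ and is independent of the data. A point of $U$ is lost under perturbation if $\lambda\delta(x)\ge1$. The *instability* of the cluster is

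$$J_\theta(\delta)=\Pr(\lambda\delta(X)\ge1\mid X\in U)=E\big[e^{-\theta(1/\delta(X)-1)}\mid X\in U\big].$$

For clusters with disjoint regions, $1-J_\theta$ is a lower bound on the pointwise stability of ref. 3, computed from the dissimilarities $\min(\delta,1)$ and averaged over $U$.

### 3.1. A Null Level for Instability

The first result replaces the resampled baseline of ref. 3 by a constant.

**THEOREM 1:** Let $P$ be any mixture (1), let $\theta\ge1$, and suppose $P(U)>0$. If $J_\theta(\delta)<1/(12\theta)$, then $P_k(U)>1/2$ for some $k$.

**Remark:** No separation is assumed. A component cannot give more than half of its mass to two disjoint regions. So at most $K$ clusters with disjoint regions can have instability below this level.

**Proof:** We use the dilation inequality of Lovász and Simonovits [16,17]. If $\nu$ is a log-concave probability, $S$ is a convex set symmetric about a point, and $S_\lambda$ is its dilation about that point by $\lambda\ge1$, then

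$$1-\nu(S_\lambda)\le(1-\nu(S))^{(\lambda+1)/2}.$$

Suppose $p_k=P_k(U)\le1/2$ for all $k$. For fixed $\lambda$, put $\beta=2/(\lambda+1)$. Then

$$P_k(\delta<1/\lambda)\le1-(1-p_k)^\beta\le2(1-2^{-\beta})p_k,$$

because the middle expression is convex in $p_k$ and vanishes at zero. Summing with weights $w_k$ and averaging over $\lambda$ gives

$$J_\theta(\delta)\ge E\big[2^{(\lambda-1)/(\lambda+1)}-1\big]\ge(\log2)\,E\,\frac{\lambda-1}{\lambda+1}.$$

With probability $1/e$ we have $\lambda\ge1+1/\theta$, and then the last ratio is at least $1/(3\theta)$. Finally, $(\log2)/(3e)>1/12$. ■

### 3.2. The Empirical Criterion

Let $P_n$ be the empirical law of $n$ IID observations from $P$, and let $J_{\theta,n}$ be the instability computed under $P_n$. Call a cluster *stable* if

$$P_n(U)\ge\frac1{2N}\quad\text{and}\quad J_{\theta,n}(\delta)\le\frac1{24\theta}\ \text{ for at least one }\theta\in\{1,\log N\}.$$

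Let $\hat K$ be the largest number of stable clusters with pairwise disjoint regions. The cluster $\delta\equiv0$ is stable, so $\hat K\ge1$.

**THEOREM 2:** Let $P$ be any mixture (1), let $0<\alpha<1$, and suppose

$$n\ge C\big(dN^2\log^4N+N\log^2N\,\log(1/\alpha)\big). \tag{3}$$

With probability at least $1-\alpha$, both of the following hold.

(i) The region of every stable cluster contains more than half of some component. In particular, $\hat K\le K$.

(ii) Every cluster with $P(U)\ge3/(4N)$ and $J_\theta(\delta)\le1/(48\theta)$ for some $\theta\in\{1,\log N\}$ is stable.

**Remark:** Part (i) holds for all clusters simultaneously. Any search procedure, however heuristic, therefore yields a lower confidence bound for $K$, a one-sided inference in the sense of Donoho [18].

**Proof:** The sets $\{\delta<t\}$ are intersections of $2N$ halfspaces, so their VC dimension is $V\le CdN\log N$ [19]. By ref. 20, if $n\ge CN\xi^{-2}(V\log N+\log(1/\alpha))$, then with probability at least $1-\alpha$ all these sets satisfy

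$$|P_n(S)-P(S)|\le\xi\max(P(S),1/N).$$

Take $\xi=1/(500\log N)$, which (3) permits.

On this event, $P_n(U)\ge1/(2N)$ implies $P(U)\ge1/(4N)$, and $P(U)\ge3/(4N)$ implies $P_n(U)\ge1/(2N)$. When $P(U)\ge1/(4N)$, each set $\{\delta<t\}$ with $t\le1$ has error at most $4\xi P(U)$. Since $1-J_\theta=E_\lambda P(\delta<1/\lambda)/P(U)$, it follows that

$$|J_{\theta,n}-J_\theta|\le\frac{8\xi}{1-4\xi}<\frac1{48\theta}$$

for both values of $\theta$. This proves (ii). It also shows that a stable cluster has $J_\theta<1/(16\theta)$ for one of these values, so Theorem 1 gives (i). ■

## 4. CHOOSING THE NUMBER OF CLUSTERS

### 4.1. How Far a Component Reaches

A component must keep away from up to $N$ neighbors at once. The next theorem bounds its largest deviation in $N$ directions.

We use the Kannan–Lovász–Simonovits (KLS) theorem, for which we cite the recent preprint of Bizeul, Klartag and Lehec [21]. It states that there is a universal $C_P$ such that every log-concave $Y$ with mean zero and identity covariance satisfies

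$$\operatorname{Var}f(Y)\le C_P\,E|\nabla f(Y)|^2 \tag{4}$$

for locally Lipschitz $f$. By ref. 22, this implies

$$\Pr(f(Y)\ge Ef(Y)+s)\le3e^{-s/C}\quad\text{for 1-Lipschitz } f. \tag{5}$$

**THEOREM 3:** Let $X$ have a log-concave density on $\mathbb R^d$ and mean zero. If $\operatorname{Var}\langle u_j,X\rangle\le1$ for $j=1,\dots,N$, then

$$E\max_{j\le N}|\langle u_j,X\rangle|\le C\psi(N,d).$$

**Remark:** The Gaussian comparison of Eldan and Lehec [23], together with (4), gives order $\sqrt{\log N\log d}$. Theorem 3 replaces $\log d$ by $\log(ed/\log N)$, which matters when $d$ is close to $\log N$. Its order is best possible for all $N$ and $d$, since a better bound would contradict the lower bound in Section 5.

**Proof:** We stop a stochastic localization at a time of order $1/\log(ed/\log N)$. The few large eigenvalues of the covariance are allowed to remain and are controlled through their trace. See Appendix A. ■

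### 4.2. Recovery at Fixed Separation

**THEOREM 4:** Suppose (1) has separation at least $\Delta$ and all $w_k\ge1/N$, and let $n$ satisfy (3). With probability at least $1-\alpha$, the following hold.

(i) If $\Delta\ge\log N+2\log\log N+C$, then $\hat K=K$.

(ii) If $0<\varepsilon\le1/2$ and $\Delta\ge C(\psi(N,d)+\log(1/\varepsilon))$, then $|G|\le\hat K\le K$ for a set $G$ of components of total weight at least $1-\varepsilon$. For equal weights, $(1-\varepsilon)K\le\hat K\le K$.

**Remark:** Part (i) does not use the KLS theorem. It gives an explicit noise level in place of the limit in ref. 3: if all covariances are at most $\sigma^2I$, it is enough that

$$2\sigma(\log N+2\log\log N+C)\le\min_{k\ne l}|\mu_k-\mu_l|.$$

**Proof:** We work on the event of Theorem 2, so $\hat K\le K$, and we may assume $K\ge2$. For each pair choose a direction $u_{kl}=u_{lk}$ witnessing separation $\Delta$, and set

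$$M_k(x)=\max_{l\ne k}\frac{|\langle u_{kl},x-\mu_k\rangle|}{\sigma_k(u_{kl})},\qquad\delta_k=M_k/\Delta.$$

The regions $U_k$ are disjoint, because a point of $U_k\cap U_l$ would give $|\langle u_{kl},\mu_k-\mu_l\rangle|<\Delta(\sigma_k(u_{kl})+\sigma_l(u_{kl}))$.

Define

$$\eta=\max_k\Pr\nolimits_{X\sim P_k}(\lambda M_k(X)\ge\Delta),\qquad b_k=\sum_{l\ne k}w_lP_l(U_k).$$

Thus $\eta$ bounds the loss from a component, and $b_k$ is the foreign mass in $U_k$. Since $\lambda\ge1$, we have $P(U_k)\ge w_k(1-\eta)$ and

$$J_\theta(\delta_k)\le\frac{\eta+b_k/w_k}{1-\eta}.$$

By Theorem 2(ii), cluster $k$ is stable whenever

$$\eta\le\frac1{200\theta}\quad\text{and}\quad b_k\le\frac{w_k}{200\theta}. \tag{6}$$

For (i), take $\theta=\log N$, $g=1000\theta$ and $s=(\log g)/\theta$. For a suitable $C$, the hypothesis gives $\Delta\ge(1+s)\log(gN)$. By (F2) and a union bound,

$$\eta\le\Pr(\lambda>1+s)+Ne^{1-\Delta/(1+s)}\le(1+e)/g.$$

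Every point of $U_k$ satisfies $|\langle u_{kl},x-\mu_l\rangle|\ge\Delta\sigma_l(u_{kl})$. So (F2) also gives

$$b_k\le e^{1-\Delta}\le e/(gN)\le ew_k/g.$$

Hence (6) holds for every $k$.

For (ii), take $\theta=1$, so that $E\lambda=2$. Theorem 3 and Markov's inequality give $\eta\le C\psi(N,d)/\Delta\le1/200$. After $P_l$ is standardized, $M_l$ is 1-Lipschitz. Disjointness, Theorem 3 and (5) then give

$$\sum_kb_k\le\max_lP_l(M_l\ge\Delta)\le3e^{-(\Delta-C\psi(N,d))/C}\le\varepsilon/200.$$

The components with $b_k>w_k/200$ therefore have total weight at most $\varepsilon$. All the others satisfy (6). ■

## 5. LIMITS OF EVERY CRITERION

### 5.1. Ambiguity in Intermediate Dimensions

Example 1 uses one coordinate per cluster. With fewer coordinates, we index the clusters by the words of an error-correcting code.

**PROPOSITION 1:** There is a universal $q_0\ge3$ with the following property. For every prime $q\ge q_0$ and every $m\ge1$, some log-concave density on $\mathbb R^{mq}$ is exactly an equally weighted mixture of $q^{\lceil m/2\rceil}$ log-concave densities with separation at least $c\sqrt m\,\log q$.

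**Remark:** The components are restrictions of a product density to convex cells. The main difficulty is that conditioning on a cell could inflate variances. We prevent this by giving the density curvature at both ends of each coordinate, which is where the conditioned coordinates lie.

**Proof:** See Appendix B. ■

### 5.2. The Thresholds

**THEOREM 5:** Let $N\ge3$, $d\ge2$ and $0\le\varepsilon\le1/2$, with $1/0=\infty$.

(i) $\Delta^*(N,d,\varepsilon)\asymp\psi(N,d)+\log\min(1/\varepsilon,N)$.

(ii) $\log N-\log\log N-4\le\Delta^*(N,d,0)\le\log N+2\log\log N+C$.

(iii) If $d\ge N$, the bounds in (ii) hold for $\Delta^*(N,d,\varepsilon)$ as well.

All the upper bounds are attained by $\hat K$ at the sample size (3).

**Proof:** The upper bounds follow from Theorem 4, using its first part when $\varepsilon<1/N$.

For the lower bounds, suppose one law has two equally weighted representations with separation at least $\Delta$, and with $K_1$ and $K_2\le N$ components, where $K_1<(1-\varepsilon)K_2$. No estimator can have both $\hat K\le K_1$ and $\hat K\ge(1-\varepsilon)K_2$ with probability $2/3$. Hence $\Delta^*\ge\Delta$.

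Example 2 with $K=N$ now proves (ii), and Example 1 proves (iii). Cutting a uniform interval into three equal pieces shows that $\Delta^*\ge\sqrt3$ always.

Next apply Example 2 with $K=\min(N,\lceil1/\varepsilon\rceil-1)$, whenever this is at least 3. Together with $\Delta^*\ge\sqrt3$, this gives $\Delta^*\ge c\log\min(1/\varepsilon,N)$.

It remains to show $\Delta^*\ge c\psi(N,d)$. Put $p=\log N$ and $d'=\min(d,N)$.

Suppose first that $d'\ge2q_0p$. Choose a prime $q\in[d'/(2p),d'/p]$ and set $m=\lfloor p/\log q\rfloor\ge1$. Then $mq\le d$ and $q^m\le N$. Proposition 1 gives separation at least $c\sqrt{p\log q}\ge c\psi(N,d)$.

Suppose instead that $d'<2q_0p$, so that $\psi(N,d)\le C\sqrt{\min(d,p)}$. Take the least prime $q\ge q_0$ and $m=\lfloor\min(d/q,\,p/\log q)\rfloor$. If $m\ge1$, Proposition 1 again gives the bound. If $m=0$, then $\psi(N,d)\le C$, and $\Delta^*\ge\sqrt3$ suffices. ■

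## 6. CONCLUSIONS

For equally weighted log-concave mixtures in two or more dimensions, (2) locates the boundary between a count that is a modeling choice and a count that the data determine. Above it, random multiplicative perturbation of point-to-cluster distances recovers the count. No other principle can lower the required separation by more than a constant factor. For exact counting, none can lower it by more than an additive $O(\log\log N)$.

Our criterion differs from that of Koepke and Clarke in three ways. Each cluster has its own dissimilarity, points may remain unassigned, and we count clusters that pass a fixed test instead of maximizing average stability. We do not claim that their unmodified estimator attains these thresholds.

The stability of a proposed cluster is easy to evaluate, but we have no efficient way to find the largest stable family. We also do not know whether the dependence on $N$ in (3) is optimal. Finally, the constants are not optimized, and those in Proposition 1 are far too large to guide practice.

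## APPENDIX A. PROOF OF THEOREM 3

The process and the moment calculation below are due to Eldan [24], and their use for bounding norms follows Eldan and Lehec [23]. The additional step is the splitting of the spectrum in (9).

Write $p=\log N$ and $\|x\|=\max_j|\langle u_j,x\rangle|$. Standardize $X$ and project onto the span of the $u_j$. We may then assume that $X$ has identity covariance, $|u_j|\le1$, and $d\le N$. If $d\le p$, then $E\|X\|\le E|X|\le\sqrt d$ and we are done, so let $d>p$. By conditioning on large balls, restandardizing and passing to the limit, we may assume that the density $f_0$ has compact support.

Eldan's process is a family of random probability densities $f_t$, with means $a_t$ and positive definite covariances $A_t$, solving

$$df_t(x)=f_t(x)\langle x-a_t,A_t^{-1/2}dW_t\rangle,$$

where $W$ is a standard Brownian motion. It has the following properties [24].

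- $Ef_t=f_0$ and $da_t=A_t^{1/2}dW_t$.
- $f_t(x)$ is $f_0(x)$ times the exponential of an affine function times $e^{-\langle Q_tx,x\rangle/2}$, where $Q_t=\int_0^tA_s^{-1}ds$.
- The covariance satisfies

$$dA_t=\int(x-a_t)(x-a_t)^{\mathsf T}\langle x-a_t,A_t^{-1/2}dW_t\rangle f_t(x)\,dx-A_t\,dt. \tag{7}$$

*Moments of the covariance.* Fix a time and work in an eigenbasis of $A_t$, with eigenvalues $\ell_i$. Let $Y=A_t^{-1/2}(Z-a_t)$ for $Z\sim f_t$, and put $h_{ijl}=EY_iY_jY_l$, the expectation being over $Z$ only. For the matrix $H=(h_{ijl})_{j,l}$, inequality (4) gives

$$\|H\|_{\rm HS}^2=E[Y_i\langle HY,Y\rangle]\le\big(\operatorname{Var}\langle HY,Y\rangle\big)^{1/2}\le2\sqrt{C_P}\,\|H\|_{\rm HS}.$$

So $\sum_{j,l}h_{ijl}^2\le\kappa$ for every $i$, where $\kappa=\max(1,4C_P)$.

The $(i,j)$ entry of the martingale part of (7) is $\sqrt{\ell_i\ell_j}\sum_lh_{ijl}\,dW_l$. For an integer $k\ge2$, Itô's formula bounds the drift of $\operatorname{tr}A_t^k$ by

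$$\frac k2\sum_{r=1}^{k-1}\sum_{i,j,l}\ell_i^r\ell_j^{k-r}h_{ijl}^2\le\frac{k^2}2\sum_{i,j,l}(\ell_i^k+\ell_j^k)h_{ijl}^2\le\kappa k^2\operatorname{tr}A_t^k.$$

Compact support makes the local martingale a martingale. Gronwall's inequality gives

$$E\operatorname{tr}A_s^k\le d\,e^{\kappa k^2s}. \tag{8}$$

*Splitting the spectrum.* Set $k=\lceil2+2\log(d/p)\rceil$ and $t=1/(2\kappa k)\le1$. Write $A_s=B_s+R_s$, where $B_s$ retains the eigenvalues at most $e$ and $R_s$ retains the others. For $s\le t$, inequality (8) gives

$$E\operatorname{tr}R_s\le e^{1-k}E\operatorname{tr}A_s^k\le d\,e^{1-k/2}\le p.$$

Thus $R=\int_0^tR_s\,ds$ satisfies

$$\int_0^tA_s\,ds\preceq et\,I+R,\qquad E\operatorname{tr}R\le tp. \tag{9}$$

*The mean.* We have $a_t=\int_0^tB_s^{1/2}dW_s+\int_0^tR_s^{1/2}dW_s$. The inner product of the first integral with each $u_j$ has quadratic variation at most $et$, so it is sub-Gaussian with that variance. The second integral has expected squared length $E\operatorname{tr}R$. Therefore

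$$E\|a_t\|\le\sqrt{2et\log(2N)}+\sqrt{tp}\le C\sqrt p.$$

*The fluctuation about the mean.* Hargé's inequality [25] states that if a probability has a log-concave density with respect to a Gaussian law, then, after both are centered, every convex function has expectation at most its Gaussian expectation. Hence

$$\int\|x-a_t\|f_t(x)\,dx\le E_G\|Q_t^{-1/2}G\|,$$

where $G$ is standard normal. Operator convexity of the inverse and (9) give

$$Q_t^{-1}\preceq t^{-2}\int_0^tA_s\,ds\preceq(e/t)I+t^{-2}R.$$

The expectation of a convex function of a centered Gaussian increases with its covariance. So

$$E_G\|Q_t^{-1/2}G\|\le\sqrt{2(e/t)\log(2N)}+t^{-1}\sqrt{\operatorname{tr}R}.$$

By (9), the right side has expectation at most $C\sqrt{p/t}$. Since $Ef_t=f_0$, adding the two bounds gives

$$E\|X\|\le C\sqrt{p/t}\le C\sqrt{p\log(ed/p)}.\qquad■$$

## APPENDIX B. PROOF OF PROPOSITION 1

Take $q$ large, and put $L=(\log q)/8$ and $r=\lceil m/2\rceil$. Let $X_{ia}$, for $1\le i\le m$ and $a\in\mathbb F_q$, be IID with density proportional to

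$$e^{-V(x)}=x(L-x)e^{-x},\qquad0<x<L.$$

Their joint law $P$ is log-concave. The normalizing constant lies between $L/2$ and $L$, so

$$EX_{ia}\le4,\qquad EX_{ia}^2\le12,\qquad\Pr(X_{ia}>L-1)\ge e^{-L}/4\ge2q^{-1/4}.$$

For a word $v\in\mathbb F_q^m$, define its *deficit* by $D_v=\sum_i(L-X_{i,v_i})$.

*Choosing a code.* We claim that there is an $r\times m$ matrix $G$ over $\mathbb F_q$ such that

(a) for every $y\ne0$, the word $yG$ has at least $m/4$ nonzero coordinates;

(b) $P(\min_yD_{yG}\le2m)\ge1/2$.

Choose $G$ uniformly at random, as in the Gilbert–Varshamov argument. For $y\ne0$, the word $yG$ is uniform. There are at most $2q^{r-1}$ such $y$ up to scalar multiples, and $r-1\le m/2$. So (a) fails with probability at most

$$2q^{r-1}2^mq^{-3m/4}\le4q^{-1/4}.$$

For (b), call block $i$ *rich* if at least $q^{3/4}$ of its $q$ entries exceed $L-1$. By Chebyshev's inequality, a block fails to be rich with probability at most $2q^{-3/4}$. By Markov's inequality, at most $m/L$ blocks fail, except with probability $2Lq^{-3/4}$.

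Fix such an $X$, and consider the words that select an entry above $L-1$ in every rich block. They have deficit at most $2m$, and they form at least a fraction $q^{-m/4}$ of all words. Let $z$ be an independent uniform word. The $q^r$ words $yG+z$ are uniform and pairwise independent. By Chebyshev's inequality, they all miss this set with probability at most $q^{m/4-r}\le q^{-1/4}$.

Shifting the labels in block $i$ by $z_i$ preserves $P$, so $z$ can be dropped. Thus $\min_yD_{yG}>2m$ has probability at most $2Lq^{-3/4}+q^{-1/4}\le1/8$ over $G$ and $X$ together. Hence (b) fails for at most a quarter of the matrices, and the claim follows.

Fix such a $G$. By (a), the code $\mathcal C=\{yG\}$ has $q^r$ distinct words.

*The components.* For $v\in\mathcal C$, let $P_v$ be $P$ conditioned on the cell

$$\{D_v\le D_{v'}\text{ for all }v'\in\mathcal C\}.$$

The cells are convex and overlap in null sets. Shifting labels by codewords preserves $P$ and permutes the cells transitively. So $P$ is the equally weighted mixture of the log-concave laws $P_v$.

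By the same symmetry, the law of $D_0$ under $P_0$ is the law of $\min_{v\in\mathcal C}D_v$ under $P$. It is log-concave and, by (b), gives probability at least $1/2$ to $[0,2m]$. By (F1), its standard deviation is at most $4m$. Chebyshev's inequality then bounds its mean by $2m+4\sqrt2\,m\le8m$.

Consequently the set

$$I=\{i:E_0(L-X_{i0})\le64\}$$

has at least $7m/8$ elements. By symmetry and (F3), for every $v\in\mathcal C$ and $i\in I$,

$$E_v(L-X_{i,v_i})\le64,\qquad E_v(L-X_{i,v_i})^2\le2\cdot64^2. \tag{10}$$

If $a\ne v_i$, decreasing $X_{ia}$ cannot take a point out of the cell of $v$. So $X_{ia}$ is stochastically smaller under $P_v$ than under $P$, and

$$E_vX_{ia}\le4,\qquad E_vX_{ia}^2\le12. \tag{11}$$

*Separation.* For distinct codewords $v,v'$, let $S=\{i\in I:v_i\ne v_i'\}$. By (a), $|S|\ge m/8$. Consider the linear function

$$Y=\sum_{i\in S}(X_{i,v_i}-X_{i,v_i'}).$$

By (10) and (11),

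$$E_vY\ge|S|(L-68),\qquad E_{v'}Y\le-|S|(L-68).$$

The Brascamp–Lieb inequality [26] states that, for a density proportional to $e^{-W}$ on a convex set with $\nabla^2W$ positive definite,

$$\operatorname{Var}Y\le E\langle(\nabla^2W)^{-1}\nabla Y,\nabla Y\rangle.$$

Here the Hessian is diagonal, with entries $V''(x)=x^{-2}+(L-x)^{-2}$, so $1/V''(x)\le\min(x,L-x)^2$. Applying (10) and (11) once more, under either $P_v$ or $P_{v'}$ we obtain

$$\operatorname{Var}Y\le|S|(2\cdot64^2+12)\le91^2|S|.$$

The separation is therefore at least $\sqrt{|S|}\,(L-68)/91\ge c\sqrt m\,\log q$, once $q_0$ is large enough. ■
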